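# A Smoothness Barrier for Exponentially Convergent Adaptive Control Under Semi-PE Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive control of plants with matched uncertainty is studied when the regressor is only semi-persistently exciting (s-PE) along the reference and no bound on the parameters is known. The main result concerns set-point control of two classes of plants, which include the wing-rock model and a fourth-order polynomial plant. Suppose that a finite-dimensional time-invariant controller has, for one parameter value, an equilibrium at which it is linear up to quadratic terms and the linearized loop is stable with vanishing tracking error. Then some parameter indistinguishable from that value produces solutions, starting arbitrarily close to the equilibrium, whose tracking error decays as $1/t$. Hence no such controller converges exponentially for all parameters and all initial states of the plant and controller. For second-order plants the barrier is sharp: for any $q\in(1,2)$, one additional gain driven by $\|e\|^q$ makes every solution converge exponentially, even with an unknown positive input gain. For the ordinary adaptive law, the $1/t$ decay occurs on open sets of initial states. This holds for every tuning in the wing-rock problem, and for a third-order linear plant with a periodic reference and a small adaptive gain.

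## I. Introduction

**Role of Exponential Convergence in Adaptation.** Model reference adaptive control drives the tracking error to zero without identifying the plant. The classical theory gives an exponential rate when the regressor is persistently exciting (PE) [2]. Set-points and other simple commands usually excite only a subspace of the parameters. Since the remaining parameters have no effect on the reference motion, one may expect exponential tracking to survive.

**Preview and Background.** In linear regression, the excited components of the parameters can indeed be estimated exponentially [3], [4]; see also [5]. Glushchenko and Lastochkin [1] brought this idea to feedback control. They proved exponential tracking with estimates that converge to values indistinguishable from the true ones. Their law uses neither growing gains nor a permanent memory, so it can respond to parameter changes. It does clip the eigenvalues of an extended regressor, and the proof assumes that the nullspace of this *closed-loop* signal is piecewise constant. Removal of the clipping and treatment of an unknown input matrix were left open.

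Other exponential results without PE use time-varying gains [6], event-triggered identification [7], or a memory with a prescribed initial state [8]. For the ordinary law, Jenkins et al. [9] showed that a PE reference need not give exponential stability *in the large*. The limits of the estimates in particular backstepping designs were studied in [10]–[12], including sets of positive measure that lead to destabilizing limits.

**Motivation.** These results leave a basic question unanswered. If s-PE is assumed only along the reference, where it can be checked, does *any* smooth adaptive law converge exponentially for all parameters and from all initial states? Arbitrary initial states matter because, after a parameter change, the controller's memory no longer describes the plant.

The difficulty is that indistinguishable parameters do not affect the reference motion, but do affect its stability. To our knowledge, the earlier negative results on this question concern particular laws.

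**Contribution and organization of the paper.**

- **C1.** For set-point control of the plants in Assumption 1, the answer is negative for every finite-dimensional time-invariant controller that has one regular equilibrium with a quadratic Taylor remainder (Theorem 1). No estimator structure, Lyapunov function or bound on the controller dimension is assumed.
- **C2.** For second-order plants, the answer becomes positive if the remainder may have any order $q<2$ (Theorem 2). The law needs no clipping, rank information or parameter bound, and it allows an unknown positive input gain.
- **C3.** For the ordinary law, the slow solutions fill open sets. This is proved for every tuning in the wing-rock problem and for one linear plant with a small adaptive gain (Theorem 3).

Section II describes the mechanism, and Section III states the problem. Section IV contains the results, Section V gives examples, and Section VI concludes. All proofs are in the Appendix.

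**Notation and Definitions.** The Euclidean norm is $\|\cdot\|$, and $\langle\cdot\rangle$ is the mean over a period. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.** A bounded signal $\varphi(t)\in\mathbb R^p$ is *s-PE with rank $r$* if there are $T,c,C>0$ and an orthogonal projector $\Pi$ of rank $0<r<p$ such that
$$c\,\Pi\le\int_t^{t+T}\varphi\varphi^{\rm T}d\tau\le C\,\Pi\qquad\forall t\ge0 .$$

**Definition 2.** A map $F$ has *order $q\in(1,2]$* at $w$ if $F(w+\delta)=F(w)+L\delta+O(\|\delta\|^q)$ for some matrix $L$.

A map of class $C^{1,q-1}$ has order $q$. Order two is preserved by sums, products and compositions. The functions $|x_1|x_2$ and $|x_2|x_2$ have order two wherever $x_2=0$.

**Definition 3.** A signal $e$ is *slow* if there are $T,c,C>0$ such that, for all large $t$,
$$c/t\le\max_{\tau\in[t,t+T]}\|e(\tau)\|\le C/t .$$

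## II. Preliminaries

The following model serves only as motivation. Let $\rho$ be the amplitude of a nearly neutral mode, $\lambda$ its growth rate, and $K$ a nonlinear damping coefficient of the plant:
$$\dot\rho=\rho(\lambda-K\rho),\qquad\dot\lambda=-a\rho^q .$$
Let $q=2$ and $K>2\sqrt a$, and let $\psi_\pm$ be the roots of $\psi^2-K\psi+a$. Then $\rho=1/(\psi_-t)$, $\lambda=\psi_+\rho$ is a solution. The plant's own damping removes the signal that drives adaptation, and $\lambda$ never becomes negative. For $q<2$, adaptation dominates at small amplitudes.

The next lemma makes the case $q=2$ precise. Consider
$$\dot\zeta=M(t,\vartheta)\zeta+N(t,\vartheta,\zeta)+o(\|\zeta\|^2),\qquad\dot\vartheta=G(t,\zeta)+o(\|\zeta\|^2).\tag{1}$$
The right-hand side is continuous, periodic in $t$ and locally Lipschitz in the state. The matrix $M$ is affine in $\vartheta$. The maps $N,G$ are continuous and positively homogeneous of degree two in $\zeta$. The remainders are uniform in $t$ and in $\vartheta$ near $\vartheta^*$. At $\vartheta^*$, one of two cases is assumed.

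- **(H)** The system is time-invariant, $M$ has simple eigenvalues $\pm i\Omega\neq0$, and its other eigenvalues have negative real parts. Take right and left eigenvectors $v_0,\ell$ for $i\Omega$ with $\ell^{\rm T}v_0=2$. Put $v(\phi)={\rm Re}(v_0e^{i\phi})$ and $f(\phi)={\rm Re}\big(e^{-i\phi}\ell^{\rm T}N(\vartheta^*,v(\phi))\big)$.
- **(R)** The system $\dot\zeta=M\zeta$ has a simple Floquet multiplier $1$, and its other multipliers lie in the open unit disc. Take periodic solutions $v,\ell$ of this system and its adjoint with $\ell^{\rm T}v=1$. Put $\phi=t$, $\Omega=1$ and $f=\ell^{\rm T}N(t,\vartheta^*,v)$.

Let $\lambda(\vartheta)$ be the real part of the critical exponent, and define
$$K=-\langle f\rangle,\qquad a=-\big\langle\nabla\lambda(\vartheta^*)^{\rm T}G(t,v)\big\rangle .\tag{2}$$

**Lemma 1.** *Let $e$ be a subvector of $\zeta$ that does not vanish identically along $v$. If $a>0$ and $K>2\sqrt a$, then $e$ is slow for a nonempty open set of initial states of (1).*

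Systems of this form belong to the theory of bifurcation without parameters [13].

## III. Problem Statement

Consider the plant and reference model
$$\dot x=Ax+B\big(u-\theta^{\rm T}\Psi(x)\big),\qquad\dot x_{ref}=A_{ref}x_{ref}+BK_rz_{cmd}.\tag{3}$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, the known map $\Psi:\mathbb R^n\to\mathbb R^p$ is locally Lipschitz, and $\theta\in\mathbb R^{p\times m}$ is unknown. The matrix $A_{ref}=A+BK_x$ is Hurwitz. For $Q=Q^{\rm T}>0$ put
$$A_{ref}^{\rm T}P+PA_{ref}=-Q,\qquad e=x-x_{ref},\qquad y=B^{\rm T}Pe,\qquad u_{bl}=K_xx+K_rz_{cmd}.$$

Unless stated otherwise, $m=1$, the command is constant, $x_{ref}\equiv x^*$, and $\Psi^*:=\Psi(x^*)\ne0$. For $p>1$ the regressor is then s-PE with rank one along the reference. Parameters $\theta,\theta^\circ$ are *indistinguishable* if $(\theta-\theta^\circ)^{\rm T}\Psi^*=0$. A *second-order plant* is one with $n=2$, $\dot x_1=x_2$ and $B=(0,1)^{\rm T}$.

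A *controller* is any system
$$\dot\xi=f_c(\xi,x),\qquad u=h_c(\xi,x),\tag{4}$$
where $\xi$ ranges over an open subset of a Euclidean space and $f_c,h_c$ are locally Lipschitz. It may depend on all the data except $\theta$.

**Definition 4.** Let $(x^*,\xi^*)$ be an equilibrium of (3), (4) for some $\theta=\theta^\circ$. It is *regular of order $q$* if $f_c,h_c,\Psi$ have order $q$ there, every solution of the linearized closed loop is bounded for $t\ge0$, and the $e$-component of every such solution tends to zero.

Regularity allows frozen estimates and continua of equilibria. With $w=(e,\xi-\xi^*)$, the condition on the linearization holds whenever
$$\|w(t)\|\le C\|w(0)\|,\qquad\|e(t)\|\le Ce^{-ct}\|w(0)\|$$
for all small $w(0)$, as one sees by rescaling $w$. It thus asks that the controller work locally as intended for a single plant.

The goal is a controller such that
$$\text{for every }\theta\text{ and every }(x(0),\xi(0)),\text{ the solution is bounded and }e(t)\to0\text{ exponentially.}\tag{5}$$
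The rate and the overshoot may depend on $\theta$ and on the initial state.

The negative result uses the following structure.

**Assumption 1.** The map $\Psi$ has order two at $x^*$. There are $\nu\in\{2,4\}$ and a row vector $C_0$ with $C_0A^jB=0$ for $j<\nu-1$ and $C_0A^{\nu-1}B=1$. With $\sigma_j=C_0A^je$, there are $\vartheta_0,\dots,\vartheta_\nu\in\mathbb R^p$ such that, near $x^*$,
$$\vartheta_j^{\rm T}\Psi(x)=\sigma_j+O(\|e\|^2)\quad(j<\nu),\qquad
\vartheta_\nu^{\rm T}\Psi(x)=\begin{cases}-|\sigma_1|\sigma_1,&\nu=2,\\ \sigma_0^2,&\nu=4.\end{cases}$$

For $\nu=2$, this says that stiffness, viscous damping and quadratic drag are among the unknowns. The case $\nu=4$ includes polynomial plants.

## IV. Main Result

**Theorem 1.** *Let Assumption 1 hold, and let a controller (4) have a regular equilibrium $(x^*,\xi^*)$ of order two for some $\theta^\circ$. Then there is a parameter $\theta$, indistinguishable from $\theta^\circ$, for which every neighborhood of $(x^*,\xi^*)$ contains an entire forward solution with slow tracking error. In particular, the controller does not achieve (5).*

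The proof builds an exact solution from a self-similar one, an idea developed for smooth systems by Kozlov and Furta [14]. It uses Ważewski's retraction argument [15]. For $\nu=4$, the self-similar solution is that of Cherry's 1:2 resonance [16].

**Remark 1.** Theorem 1 does not cover parameters restricted to a known bounded set, time-varying or hybrid laws [6], [7], or guarantees from one prescribed controller state [8]. It also does not contradict [1], whose nullspace hypothesis is a condition on the closed-loop solution. Clipping by itself does not avoid the barrier: it is a smooth operation near any matrix whose eigenvalues differ from the threshold.

For the positive result, consider a second-order plant in which $u$ is replaced by $\Lambda u$, with unknown $\Lambda>0$. Put $\Phi={\rm col}(\Psi,u_{bl})$, choose $\Gamma=\Gamma^{\rm T}>0$, and apply
$$u=u_{bl}+\hat\theta^{\rm T}\Phi-\kappa y,\qquad\dot{\hat\theta}=-\Gamma\Phi y,\qquad\dot\kappa=\|e\|^q,\qquad\kappa(0)>0.\tag{6}$$
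The ideal value of $\hat\theta$ is $\theta_\Lambda={\rm col}(\theta/\Lambda,\,1/\Lambda-1)$. Gain laws of this form are familiar from high-gain adaptive stabilization [17]. What matters here is the exponent.

**Theorem 2.** *Let the plant be of second order, let the command be constant with steady state $x^*$, and let $\Psi$ have order two at $x^*$ with $\Psi^*\ne0$. Let $1<q<2$. Then, for all $\theta$, $\Lambda>0$, $x(0)$, $x_{ref}(0)$, $\hat\theta(0)$ and $\kappa(0)>0$, the law (6) ensures that:*

1. *all signals, including $\kappa$, are bounded;*
2. *$e\to0$ exponentially;*
3. *$\hat\theta$ converges exponentially to a vector $\Theta$ with $(\Theta-\theta_\Lambda)^{\rm T}\Phi(x^*)=0$.*

*For $x_{ref}\equiv x^*$, every point $x=x^*$, $\hat\theta=\theta_\Lambda$, $\kappa>0$ is a regular equilibrium of order $q$.*

Together, the two theorems give the exact threshold.

**Corollary 1.** *Let a second-order plant satisfy Assumption 1, and let $q\in(1,2]$. A controller (4) that achieves (5) and has a regular equilibrium of order $q$ exists if and only if $q<2$.*

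**Remark 2.** Theorem 2 holds from every state, so it also applies after finitely many jumps of $\theta$ and $\Lambda$. No uniform rate is claimed. Persistent disturbances are not treated, and they would make $\kappa$ drift.

Theorem 1 does not say how many solutions are slow. For the ordinary law, with or without the nonlinear damping term used in [1], they are not exceptional. This law is
$$u=u_{bl}+\hat\theta^{\rm T}\Psi-\kappa\|\Psi\|^2y,\qquad\dot{\hat\theta}=-\Gamma\Psi y^{\rm T},\qquad\kappa={\rm const}\ge0 .\tag{7}$$

**Theorem 3.** *In each of the following cases, (7) has a slow tracking error for a nonempty open set of initial errors $\big(e(0),\hat\theta(0)-\theta\big)$.*

*(a) The plant is of second order, Assumption 1 holds, and*
$$\Psi(x)=\Psi^*+\Psi_1e+\Psi_2(e)+o(\|e\|^2),$$
*where $\Psi_2$ is continuous and positively homogeneous of degree two. The tuning $A_{ref},Q,\Gamma,\kappa$ is arbitrary.*

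*(b) The plant is linear, with $n=3$, $m=2$, $\Psi(x)=x$, and*
$$A_{ref}=\begin{bmatrix}-1&0&0\\0&0&1\\0&-1&-2\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&0\\0&1\end{bmatrix},\qquad x_{ref}=\begin{bmatrix}\cos t+\sqrt{20}\cos2t\\0\\0\end{bmatrix}.$$
*The tuning is $K_r=I$, $Q=2I$, $\kappa=0$, $\Gamma=\gamma I$, with any sufficiently small $\gamma>0$.*

In both cases the reference regressor is s-PE with rank one. Only the errors enter the statement, so for any fixed initial estimate there is an open set of pairs $(\theta,x(0))$ with slow convergence.

## V. Numerical Examples

The values below are computed from the formulas in the Appendix. No simulation is used.

**Case 1.** The wing-rock experiment of [1] uses
$$\Psi=\big(x_1,\ x_2,\ |x_1|x_2,\ |x_2|x_2,\ x_1^3\big)^{\rm T}.$$
At a set-point $(x_1^*,0)$ with $x_1^*\ne0$, we have
$$\frac{x_1^3-(x_1^*)^2x_1}{2(x_1^*)^2}=e_1+O(e_1^2).$$
Assumption 1 therefore holds, and Corollary 1 and Theorem 3(a) apply.

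**Case 2.** Add a constant first entry to this regressor and take $x^*=0$. Let $\det(sI-A_{ref})=(s+1)^2$, $Q=2I$, $\Gamma=I$ and $\kappa=0$ in (7). At $\hat\theta-\theta=(0,0,\tfrac32,0,-k_3,0)^{\rm T}$, formulas (A9) and (A10) give
$$\Omega=\sqrt2,\qquad a=\frac12,\qquad K=\frac{32\sqrt2}{27\pi}k_3 .$$
An open set of slow solutions exists whenever $k_3>27\pi/32\approx2.65$, so moderate parameter errors suffice.

**Case 3.** The polynomial plant
$$x_1^{(4)}=u-\theta^{\rm T}\big(1,\ x_1,\ \dot x_1,\ \ddot x_1,\ x_1^{(3)},\ x_1^2\big)^{\rm T}$$
satisfies Assumption 1 with $\nu=4$ at every set-point. The barrier is thus not caused by a lack of smoothness in the plant.

## VI. Conclusion and Future Work

For the plants of Assumption 1, a constant s-PE reference does not allow exponential convergence for all parameters and initial states under any controller (4) with a regular equilibrium of order two. For second-order plants, every order $q\in(1,2)$ is sufficient, and a simple law attains it without clipping and with an unknown positive input gain.

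The exact threshold for plants of higher order remains open. So does the extension of Theorem 1 to time-varying controllers and to controllers without a regular equilibrium.

## Appendix

*Proof of Lemma 1.* Continue $v,\ell$ and the critical spectral projector $\Pi$ smoothly to $\vartheta$ near $\vartheta^*$. In case (R), use the periodic factors of the Floquet solutions. Write $\zeta=\rho v+\zeta_s$ with $\Pi\zeta_s=0$.

Consider states with $0<\rho\le\varepsilon$, $\|\vartheta-\vartheta^*\|\le\varepsilon$, $\|\zeta_s\|\le C\varepsilon\rho$ and $|\lambda|\le2K\rho$. Let $o(1)$ denote terms that vanish uniformly as $\varepsilon\to0$. With $g=\nabla\lambda(\vartheta^*)^{\rm T}G(t,v)$,
$$\begin{gathered}\dot\rho=\lambda\rho+\rho^2\big(f(\phi)+o(1)\big),\qquad\dot\lambda=\rho^2\big(g(\phi)+o(1)\big),\\ \dot\phi=\Omega+o(1),\qquad\dot\zeta_s=(M-\Pi)\zeta_s+O(\rho^2).\end{gathered}$$
Choose periodic $f_1,g_1$ with $\Omega f_1'=f+K$ and $\Omega g_1'=g+a$. Put
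$$r=\rho-\rho^2f_1(\phi),\qquad\psi=\big(\lambda-\rho^2g_1(\phi)\big)/r .$$
Differentiation gives
$$\dot r=-r^2\big(K-\psi+o(1)\big),\qquad\dot\psi=r\big(K\psi-\psi^2-a+o(1)\big).\tag{A1}$$

The function $K\psi-\psi^2-a$ is positive at $K/2$ and negative at some $\psi_1\in(K/2,K)$. For small $\varepsilon$, therefore, $\psi$ cannot leave $(K/2,\psi_1)$, and $-Kr^2\le\dot r\le-cr^2$ on this interval.

The system with matrix $M-\Pi$ is exponentially stable at $\vartheta^*$. Its periodic quadratic Lyapunov function $W(t,\zeta_s)$ satisfies $\dot W\le-cW+Cr^2\sqrt W$. Hence $W/r^2$ decreases at the level $\varepsilon^2$ when $r$ is small compared with $\varepsilon$. Also, $\vartheta$ moves by at most $C\int r^2dt\le Cr(0)$.

Thus, for small $r_0$, every solution starting in the open set
$$0<r<r_0,\qquad K/2<\psi<\psi_1,\qquad W<\varepsilon^2r^2,\qquad\|\vartheta-\vartheta^*\|<\varepsilon/2$$
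satisfies these estimates forever. The set is nonempty because $a\ne0$ implies $\nabla\lambda(\vartheta^*)\ne0$. Finally, $c/t\le r\le C/t$ for large $t$, and $\zeta=\rho\,(v+O(\varepsilon))$. So $e$ is slow. ∎

*Proof of Theorem 1.* Put $w=(e,\xi-\xi^*)$ and $b={\rm col}(B,0)$, and let $J$ be the closed-loop Jacobian at $\theta^\circ$. Regard each $\sigma_j$ as a linear functional of $w$. For a frequency $\Omega\ge1$ to be chosen, set
$$\begin{array}{llll}\nu=2:&\sigma=\sigma_1,&\eta(\sigma)=-|\sigma|\sigma,&\chi=1;\\ \nu=4:&\sigma=\sigma_0,&\eta(\sigma)=\sigma^2,&\chi=\Omega^3.\end{array}$$
We take
$$\theta=\theta^\circ-\sum_{j<\nu}k_j\vartheta_j-K\chi\vartheta_\nu,\qquad K\ge1.$$
This parameter is indistinguishable from $\theta^\circ$, since $\vartheta_j^{\rm T}\Psi^*=0$ for all $j$. In the variable $W=Kw$, the closed loop near the origin is
$$\dot W=J_kW+\chi b\,\eta(\sigma(W))+R(W),\qquad J_k=J+b\sum_{j<\nu}k_j\sigma_j,\qquad\|R(W)\|\le\frac{C_k}{K}\|W\|^2,\tag{A2}$$
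where $C_k$ does not depend on $K$. This is the only place where order two is used.

**Step 1. Choice of the linear part.** Let $E_c$ be the spectral subspace of $J$ for its eigenvalues on the imaginary axis. By regularity, $J$ is semisimple on $E_c$, and the induced map $\bar J$ on the quotient by $E_c$ is Hurwitz.

Along a linear solution in $E_c$, the component $e$ is a trigonometric polynomial that tends to zero. Hence $e=0$ on $E_c$, and $J_k=J$ there.

Put $H(s)=\sigma_0(sI-J)^{-1}b$ and $k(s)=\sum k_js^j$. By Assumption 1, $H(s)=s^{-\nu}+O(s^{-\nu-1})$ at infinity, and $\sigma_j(sI-J)^{-1}b=s^jH(s)$ for $j<\nu$. The function $H$ has no poles on the imaginary axis. On the quotient,
$$\det(sI-\bar J_k)=\det(sI-\bar J)\,\big(1-k(s)H(s)\big).\tag{A3}$$

Write $1/H=Z_0+Z_1$, where $Z_0$ is a monic polynomial of degree $\nu$ and $Z_1$ is strictly proper. Let
$$P_\Omega(s)=\prod_{j=1}^{\nu/2}(s^2+j^2\Omega^2).$$
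For large $\Omega$, let $Z_\Omega$ be the real polynomial of degree less than $\nu$ that equals $Z_1$ at the roots of $P_\Omega$. Its coefficient of $s^l$ is $O(\Omega^{-1-l})$. Choose $k=Z_0-P_\Omega+Z_\Omega$, which has degree less than $\nu$. Then
$$\sigma_j(sI-J_k)^{-1}b=\frac{s^j}{\Delta(s)},\qquad\Delta=\frac1H-k=P_\Omega+Z_1-Z_\Omega .$$

The points $\pm ij\Omega$, $1\le j\le\nu/2$, are zeros of $\Delta$, and $\Delta'/P_\Omega'\to1$ there as $\Omega\to\infty$.

By Rouché's theorem, for large $\Omega$ each fixed small disc around a pole of $Z_1$ contains as many zeros of $\Delta$ as the order of that pole. A degree count shows that these are all the remaining zeros. At these zeros,
$$|Z_1|\ge c\,\Omega^\nu,\qquad|Z_1'/Z_1|\to\infty,\qquad P_\Omega'=O(\Omega^{\nu-2}).$$
So they are simple, and their residues in $\sigma(sI-J_k)^{-1}\chi b$ tend to zero.

By (A3), each imaginary eigenvalue of $\bar J_k$ is a zero of $\Delta$ and is simple. For large $\Omega$, none of them is an eigenvalue of $J|_{E_c}$. Indeed, at a fixed point of the axis, $1-kH$ equals $1$ if $H$ vanishes there, and tends to infinity otherwise. Thus the whole imaginary spectrum of $J_k$ is semisimple.

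**Step 2. Modal coordinates.** There are complex coordinates $z_j$, $1\le j\le\nu/2$, and real coordinates $W_c,W_h$ in which (A2), apart from $R$, reads
$$\begin{gathered}\dot z_j=ij\Omega z_j+\beta_j\eta,\qquad\dot W_c=J_cW_c+b_c\eta,\qquad\dot W_h=J_hW_h+b_h\eta,\\ \sigma=\sum_j{\rm Re}\,z_j+c_c^{\rm T}W_c+c_h^{\rm T}W_h .\end{gathered}\tag{A4}$$
Here $J_c$ is skew-symmetric. The matrix $J_h$ has a stable and an unstable block, whose symmetric parts are negative and positive definite, respectively.

The coefficient $\beta_j$ is twice the residue at $ij\Omega$. As $\Omega\to\infty$ it tends to $\beta_j^\circ$, where
$$\beta_1^\circ=1\quad(\nu=2),\qquad\beta_1^\circ=-\frac i3,\quad\beta_2^\circ=\frac i6\quad(\nu=4).$$
The coordinates can be scaled so that
$$|\beta_j-\beta_j^\circ|,\ \|b_c\|,\ \|c_c\|,\ \|c_h\|\le\delta,\qquad\delta=\delta(\Omega)\to0 .\tag{A5}$$
To see this, note that the output coefficient on $E_c$ is zero, so the input coefficient there can be made arbitrarily small. For each other mode of $J_c$, the product of the two coefficients tends to zero by Step 1, and we scale them to equal size. The number of these modes is at most $\dim w$. Scaling $W_h$ makes $c_h$ small.

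**Step 3. Self-similar variables.** Put
$$z_1=\frac{v_1e^{i\phi}}t,\qquad z_2=\frac{-iv_2e^{2i\phi}}t,\qquad W_c=\frac{\zeta_c}t,\qquad W_h=\frac{\zeta_h}t,$$
with $v_1>0$ and $v_2\in\mathbb C$. The variable $v_2$ is omitted when $\nu=2$. Let $v^*=3\pi/4$ for $\nu=2$, and $v^*=(12,6)$ for $\nu=4$.

We work on the set $\|v-v^*\|,\|\zeta_c\|,\|\zeta_h\|\le1$. The constants in $O(\cdot)$ are independent of $\Omega,K,t$. The symbol $o(1)$ denotes terms that vanish uniformly as $K,t\to\infty$ with $\Omega$ fixed.

With $\eta_0=\eta\big(v_1\cos\phi+{\rm Re}(-iv_2e^{2i\phi})\big)$, equations (A2), (A4), (A5) give, up to errors $O(\delta)+o(1)$,
$$\begin{aligned}t\dot v_1&=v_1+{\rm Re}(\beta_1^\circ\eta_0e^{-i\phi}),\\ t(\dot\phi-\Omega)&={\rm Im}(\beta_1^\circ\eta_0e^{-i\phi})/v_1,\\ t\dot v_2&=v_2+i\beta_2^\circ\eta_0e^{-2i\phi}-2iv_2\,{\rm Im}(\beta_1^\circ\eta_0e^{-i\phi})/v_1 .\end{aligned}$$
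Denote the right-hand side for $t\dot v$ by $F(v,\phi)$, and its mean in $\phi$ by $\bar F(v)$.

For $\nu=2$,
$$\bar F=v_1-\frac4{3\pi}v_1^2 .$$
For $\nu=4$, we have $\langle\eta_0e^{-i\phi}\rangle=-iv_1v_2/2$ and $\langle\eta_0e^{-2i\phi}\rangle=v_1^2/4$, so
$$\bar F=\Big(v_1-\frac{v_1{\rm Re}\,v_2}6,\ \ v_2-\frac{v_1^2}{24}+\frac i3v_2\,{\rm Im}\,v_2\Big).$$
In both cases $\bar F(v^*)=0$. The real Jacobian $L$ at $v^*$ has spectrum $\{-1\}$ for $\nu=2$ and $\{-1,2,3\}$ for $\nu=4$.

For large $t$, the formula
$$\tilde v=v-v^*-\frac1{\Omega t}\int_0^\phi\big(F(v,\phi')-\bar F(v)\big)d\phi'$$
defines a $C^1$ change of variables, periodic in $\phi$. It yields
$$\begin{aligned}t\dot{\tilde v}&=L\tilde v+O(\|\tilde v\|^2)+O(\delta)+o(1),\\ t\dot\zeta_c&=(I+tJ_c)\zeta_c+O(\delta)+o(1),\\ \dot\zeta_h&=J_h\zeta_h+o(1).\end{aligned}\tag{A6}$$

**Step 4. A solution that remains in a box.** Diagonalize $L$, and split $\tilde v$ and $\zeta_h$ into stable and unstable parts. Count $\zeta_c$ as unstable. Consider the box in which each of these five groups has norm at most $\varepsilon$.

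Choose $\varepsilon$ small, then $\Omega$ so large that $\delta$ is small compared with $\varepsilon$, and then $K$ and $t_0$ large. By (A6) and the skew symmetry of $J_c$, the following holds in the box for $t\ge t_0$. When a group has norm $\varepsilon$, that norm strictly decreases if the group is stable and strictly increases if it is unstable.

Start at $t_0$ with $\phi=0$ and with the stable groups equal to zero. Let the unstable groups range over their product of balls $\mathcal B$. A solution can leave the box only through an unstable face, and it does so transversally. The exit time is therefore continuous wherever it is finite.

If all these solutions left the box, their unstable coordinates at exit would define a continuous retraction of $\mathcal B$ onto its boundary. No such retraction exists, so some solution stays in the box forever. If there are no unstable coordinates, the box is forward invariant and the same conclusion holds.

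Along this solution $\|w\|\le C/t$, with $C$ independent of $t_0$. Also $\dot\phi\to\Omega$, and $t\sigma(W)\ge1$ whenever $\phi\in2\pi\mathbb Z$. Since $\sigma$ is a linear functional of $e$, the error is slow. We may increase $t_0$ without changing $\theta$, which places the solution in any given neighborhood of the equilibrium. A shift of time completes the proof. ∎

*Proof of Theorem 2.* Put $\tilde\theta=\hat\theta-\theta_\Lambda$. Then
$$\dot e=A_{ref}e+\Lambda B\big(\tilde\theta^{\rm T}\Phi-\kappa y\big).$$
The function $V=e^{\rm T}Pe+\Lambda\tilde\theta^{\rm T}\Gamma^{-1}\tilde\theta$ satisfies $\dot V=-e^{\rm T}Qe-2\Lambda\kappa y^2$. Hence the solution exists for all $t\ge0$, the errors $e,\tilde\theta$ are bounded, and $e\in L_2$.

Let $d=x_{ref}-x^*$, which decays exponentially. Define
$$\Phi^*=\Phi(x^*),\qquad g=\Phi^{*\rm T}\Gamma\Phi^*>0,\qquad\alpha=\tilde\theta^{\rm T}\Phi^*,\qquad\vartheta=\tilde\theta-\alpha\Gamma\Phi^*/g .\tag{A7}$$
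We have $y=p_{12}e_1+p_{22}e_2$ with $p_{22}>0$. The $(1,1)$ entry of the Lyapunov equation gives $p_{12}>0$. With $b=\Lambda p_{22}$ and $\epsilon=\|e\|+\|d\|$,
$$\dot\alpha=-gy+O(\epsilon^2),\qquad\dot\vartheta=O(\epsilon^2),\qquad\dot y=b(\alpha-\kappa y)+O(\epsilon),\qquad p_{22}\dot e_1=y-p_{12}e_1 .$$
The constants here do not depend on $\kappa(t)$. In particular, $\vartheta$ converges.

**Step 1. The gain is bounded.** Put $\omega=\alpha-gy/(b\kappa)$, and let $\iota(t)$ denote integrable terms. Since $\kappa\ge\kappa(0)$ and $\dot\kappa/\kappa^2$ is integrable,
$$\dot\omega=-g\omega/\kappa+O(\|e\|/\kappa)+\iota .$$
Since $\dot\kappa\ge0$, almost everywhere
$$\frac d{dt}\frac{|y|}\kappa\le-b|y|+\frac{b|\omega|}\kappa+\frac{C\|e\|}\kappa+\iota .$$
Therefore $U=\frac bg|\omega|+|y|/\kappa+\frac12bp_{22}|e_1|$ satisfies
$$\dot U\le-\tfrac b2\big(|y|+p_{12}|e_1|\big)+C\|e\|/\kappa+\iota\le-(c-C/\kappa)\|e\|+\iota .$$
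If $\kappa\to\infty$, this gives $e\in L_1$. As $e$ is bounded, $\dot\kappa=\|e\|^q$ is then integrable, a contradiction. So $\kappa$ converges.

Now $\dot e$ is bounded, and $e\in L_2$ gives $e\to0$. The function $\dot y$ is uniformly continuous, so Barbalat's lemma gives $\dot y\to0$. Hence $\alpha\to0$.

**Step 2. The limiting linearization.** The vector $\zeta=(e,\alpha,d)$ tends to zero and satisfies
$$\dot\zeta=M(\vartheta,\kappa)\zeta+O(\|\zeta\|^2),$$
with $M$ affine. The characteristic polynomial of $M$ is $\det(sI-A_{ref})D(s)$, where
$$D(s)=s^3+d_2s^2+d_1s+d_0,\qquad d_0=\Lambda gp_{12}>0,\qquad\partial_\kappa D=\Lambda s(p_{12}+p_{22}s).$$
Let $M_\infty$ be the limit of $M$ along the solution.

Suppose first that $M_\infty$ has no imaginary eigenvalues. Let $S_-$ and $S_+$ be the squared norms of the stable and unstable components of $\zeta$. In adapted Euclidean norms,
$$\dot S_-\le-cS_-+o(1)(S_-+S_+),\qquad\dot S_+\ge cS_+-o(1)(S_-+S_+).$$
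The difference $S_+-S_-$ is eventually nondecreasing and tends to zero, so eventually $S_+\le S_-$. The first inequality then gives exponential decay.

**Step 3. The critical case.** Suppose now that $M_\infty$ has an imaginary eigenvalue. Since $d_0>0$, necessarily $D=(s^2+\Omega^2)(s+d_2)$ with $\Omega,d_2>0$. Let $\lambda(\vartheta,\kappa)$ be the real part of the eigenvalue near $i\Omega$. At the limit point, implicit differentiation gives
$$\partial_\kappa\lambda=-\frac{\Lambda(p_{12}d_2+p_{22}\Omega^2)}{2(d_2^2+\Omega^2)}<0 .\tag{A8}$$

Put $\rho=|\ell^{\rm T}\zeta|$, where $\ell(\vartheta,\kappa)$ is a smooth left eigenvector for this eigenvalue. Let $S$ be the squared adapted norm of the stable component of $\zeta$ for $M_\infty$. Then $S+\rho^2$ is comparable to $\|\zeta\|^2$, and
$$\dot S\le-cS+o(1)(S+\rho^2),\qquad\tfrac d{dt}\rho^2=o(1)(S+\rho^2).$$
For large $t$, the region $\rho^2>S$ is forward invariant. If the solution never enters it at large times, the decay is exponential.

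Suppose that it does enter. Then $\frac d{dt}(S/\rho^2)\le-cS/\rho^2+o(1)$, so $S/\rho^2\to0$. The $e$-component of the critical eigenvector is a nonzero multiple of $(1,i\Omega)$. Hence $\|e\|\ge c\rho$ for large $t$. Using (A8), $\dot\vartheta=O(\rho^2)$ and $1<q<2$, we obtain
$$\dot\lambda\le-c\rho^q,\qquad\dot\rho\ge\lambda\rho-C\rho^2 .$$

As $\lambda\to0$, the first inequality gives $\lambda(t)\ge c\int_t^\infty\rho^qd\tau>0$. The second then gives $\rho(\tau)\ge\rho(t)/2$ for $t\le\tau\le t+1/(C\rho(t))$. Consequently
$$\lambda(t)\ge c\,\rho(t)^{q-1}.$$
Because $q<2$, it follows that $\dot\rho>0$ for all large $t$. This contradicts $\rho\to0$.

Thus $\zeta$ decays exponentially in every case. So does $\dot\vartheta$, and assertions 1–3 follow.

Finally, at $e=0$, $\tilde\theta=0$, the linearization is
$$\dot e=A_{ref}e+\Lambda B(\alpha-\kappa y),\qquad\dot\alpha=-gy,$$
with the other variables constant. The function $e^{\rm T}Pe+\Lambda\alpha^2/g$ and LaSalle's principle show that this subsystem is Hurwitz. The equilibrium is therefore regular of order $q$. ∎

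*Proof of Theorem 3.* **(a)** Use the coordinates (A7) with $\Phi=\Psi$ and $\tilde\theta=\hat\theta-\theta$. The system has the form (1), with $\zeta=(e,\alpha)$, $\vartheta\perp\Psi^*$, and
$$G=-\Gamma_\perp\Psi_1e\,y,\qquad\Gamma_\perp=\Gamma-\Gamma\Psi^*\Psi^{*\rm T}\Gamma/g .$$
The matrix $M$ depends on $\vartheta$ only through $(k_1,k_2)=\vartheta^{\rm T}\Psi_1$. Its characteristic polynomial is
$$D(s)=s^3+(a_1-k_2)s^2+(a_0-k_1+gp_{22})s+gp_{12},$$
where $a_0,a_1$ are determined by $A_{ref}$ and the damping term.

Take $\vartheta^*=k_1\vartheta_0+k_2\vartheta_1+k_3\vartheta_2$. For any $\Omega>0$, we can choose $k_1,k_2$ so that $D=(s^2+\Omega^2)(s+d_2)$ with $d_2=gp_{12}/\Omega^2$. This is case (H).

Normalize the mode by $e=(\cos\phi,-\Omega\sin\phi)^{\rm T}$. Then
$$\nabla_k\lambda=\frac{(d_2,\ \Omega^2)^{\rm T}}{2(d_2^2+\Omega^2)},\qquad\langle ey\rangle=\tfrac12(p_{12},\ \Omega^2p_{22})^{\rm T}.$$
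With $S=\Psi_1^{\rm T}\Gamma_\perp\Psi_1$, formula (2) gives
$$a=\frac{(d_2,\ \Omega^2)\,S\,(p_{12},\ \Omega^2p_{22})^{\rm T}}{4(d_2^2+\Omega^2)} .\tag{A9}$$

The matrix $\Gamma_\perp$ is positive semidefinite, with kernel spanned by $\Psi^*$. The second column of $\Psi_1$ is not in this kernel, because its product with $\vartheta_1$ is $1$ while $\vartheta_1^{\rm T}\Psi^*=0$. Hence $S_{22}>0$, and $a>0$ for large $\Omega$. Fix such an $\Omega$.

The coefficient $k_3$ affects neither $M$ nor $a$. It adds $-k_3|e_2|e_2$ to $\dot e_2$. The transfer function from such an input to $e_1$ is $s/D(s)$, so the input enters $\ell^{\rm T}\dot\zeta$ with coefficient $1/(d_2+i\Omega)$. Since $\langle|\sin\phi|^3\rangle=4/(3\pi)$,
$$K=K_0+\frac{4\Omega^3k_3}{3\pi(d_2^2+\Omega^2)},\tag{A10}$$
where $K_0$ is independent of $k_3$. Lemma 1 applies for all large $k_3$.

**(b)** Put $\varphi=c_1\cos t+c_2\cos2t$, with $c_1=1$ and $c_2=\sqrt{20}$. Here $y=(e_1,\ e_2+e_3)^{\rm T}$, $e_3=\dot e_2$ and $x_1=\varphi+e_1$. Write the columns of $\hat\theta-\theta$ as $(\alpha_1,\beta_1,\beta_2)^{\rm T}$ and $(\alpha_2,1-d_0,2-d_1)^{\rm T}$. The error system is
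$$\dot e_1=-e_1+\alpha_1x_1+\beta_1e_2+\beta_2e_3,\qquad\dot\alpha_1=-\gamma x_1e_1,\tag{A11}$$
$$\ddot e_2+d_1\dot e_2+d_0e_2=\alpha_2x_1,\qquad\dot\alpha_2=-\gamma x_1(e_2+e_3),\tag{A12}$$
$$(\dot\beta_1,\dot\beta_2)=-\gamma e_1(e_2,e_3),\qquad(\dot d_0,\dot d_1)=\gamma(e_2+e_3)(e_2,e_3).$$
It has the form (1) with $\zeta=(e,\alpha_1,\alpha_2)$ and $\vartheta=(\beta_1,\beta_2,d_0,d_1)$. The linearization is block triangular. Its $(e_1,\alpha_1)$ block is exponentially stable, by the Lyapunov function $e_1^2+\alpha_1^2/\gamma$ and the periodic invariance principle.

Put $D(s)=s^2+d_1s+d_0$ and $H(s)=(1+s)/D(s)$, with $(d_0,d_1)$ near $(1,\frac12)$. For a prescribed $2\pi$-periodic $x_1$, the system (A12) is linear. At $\gamma=0$ it has a simple multiplier $1$ and two stable multipliers.

The critical exponent is therefore smooth in $(\gamma,d_0,d_1,x_1)$. Averaging $\dot\alpha_2/\alpha_2$ along its Floquet solution gives the usual slow-adaptation formula (cf. [18])
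$$\lambda=-\gamma\big\langle x_1H[x_1]\big\rangle+O(\gamma^2),\tag{A13}$$
where $H[\cdot]$ denotes the periodic response. The expansion also holds for first derivatives in $d_0,d_1,x_1$.

At $(d_0,d_1)=(1,\frac12)$,
$$D(i)=\tfrac i2,\qquad D(2i)=-3+i,\qquad{\rm Re}\,H(i)=2,\qquad{\rm Re}\,H(2i)=-\tfrac1{10}.$$
Hence $\langle\varphi H[\varphi]\rangle=0$. The derivative of this mean in the direction $(3,6)$ of the $(d_0,d_1)$-plane is
$$-\frac12\sum_{k=1}^2c_k^2\,{\rm Re}\frac{(1+ik)(3+6ik)}{D(ik)^2}=-\frac12\Big(12-\frac{276}5\Big)=\frac{108}5 .$$
By the implicit function theorem applied to $\lambda/\gamma$, for small $\gamma$ there is a point $(1,\frac12)+O(\gamma)$ at which $\lambda=0$. Take this point together with $(\beta_1,\beta_2)=(-10,0)$. This is case (R).

Normalize the mode by $\alpha_2=1+O(\gamma)$, so that $e_2=D^{-1}[\varphi]+O(\gamma)$. Then $\langle(e_2+e_3)(e_2,e_3)\rangle=(3,6)+O(\gamma)$, and
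$$a=\tfrac{108}5\gamma^2+O(\gamma^3).$$

The quadratic terms of (A12) are exactly those produced by replacing $\varphi$ with $\varphi+e_1$. By first-order perturbation of a simple Floquet exponent, $-K$ is thus the derivative of (A13) with respect to $x_1$, in the direction of the mode's component $e_1$.

In the linearization of (A11), periodicity of $\alpha_1$ means $\langle\varphi e_1\rangle=0$. With this constraint the periodic problem remains uniquely solvable at $\gamma=0$, because $\langle\varphi\,(s+1)^{-1}[\varphi]\rangle>0$. Up to $O(\gamma)$, therefore, $\alpha_1$ is a constant $\bar\alpha$ and
$$e_1=\sum_kc_k{\rm Re}(h_ke^{ikt}),\qquad h_k=\frac{\bar\alpha-10/D(ik)}{1+ik}.$$
Here ${\rm Re}\,h_1=\bar\alpha/2+10$ and ${\rm Re}\,h_2=\bar\alpha/5+1$. The constraint ${\rm Re}\,h_1+20\,{\rm Re}\,h_2=0$ gives ${\rm Re}\,h_1=20/3$ and ${\rm Re}\,h_2=-1/3$. Hence
$$K=\gamma\sum_kc_k^2\,{\rm Re}\,h_k\,{\rm Re}\,H(ik)+O(\gamma^2)=14\gamma+O(\gamma^2).$$
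Since $14^2>4\cdot108/5$, Lemma 1 applies for all small $\gamma>0$. ∎
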